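# Tail risk inference with arbitrary predictors: Extreme value regression is normal at almost every threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study likelihood inference in dynamic generalized Pareto regressions whose predictors may be persistent, endogenous, or arbitrary functions of past losses. We assume no stationarity, mixing or functional limit theorem, only a bound $B$ on the size and collinearity of the realized design. Over a range of thresholds of logarithmic length $L$, the studentized maximum likelihood estimator is approximately standard normal outside a set of length $O(\sqrt{L\log B})$, and this order is attained. Ordinary $t$, Wald and likelihood ratio tests are therefore valid at almost every threshold when $\log B=o(L)$, a condition that cannot be weakened. For a broad class of linear-process predictors, including endogenous unit roots, no high threshold is exceptional. At the same thresholds, the adaptive $L_1$-regularized estimator has the oracle property with normal $t$-ratios.

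## 1 Introduction

Risk managers and regulators want to know which observable variables move the tail of a loss distribution. The standard tool is extreme value regression, in which the excesses over a high threshold follow a generalized Pareto distribution (GPD) with covariate-dependent parameters (Davison and Smith, 1990). The natural candidates in finance, such as volatility and liquidity, are highly persistent, and they react to the losses that they are meant to predict.

Normal limit theory for tail regressions is available for independent observations (Wang and Tsai, 2009) and for stationary or weakly dependent ones (Nicolau et al., 2023; Nicolau and Rodrigues, 2024). Yang (2025) shows that the information matrix can degenerate as the threshold rises, and recovers normality for independent data. Hambuckers et al. (2023) admit unit-root predictors in a dynamic GPD regression. They keep the exceedance rate fixed, postulate weak limits for the score and Hessian, and obtain a non-normal limit for the maximum likelihood estimator (MLE). Partly for this reason they replace significance tests with penalized selection. This leaves open how to test whether a persistent variable affects tail risk.

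Experience with other regressions is discouraging. With endogenous, nearly integrated predictors, the null distribution of a $t$-ratio depends on unknown persistence parameters (Cavanagh et al., 1995), and corrections require a model for the predictors (Lee, 2016). For general adapted designs, normality needs a stability condition on the information matrix and can fail without it (Lai and Wei, 1982). Remedies such as that of Deshpande et al. (2018) change the estimator.

We show that extreme value regression needs no correction at almost any threshold. Consider, for instance, heavy-tailed losses and thresholds $T^\gamma$, where $T$ is the sample size and $\gamma$ ranges over an interval on which the GPD approximation is accurate and exceedances are available. If the magnitude and conditioning of the design are $T^{o(1)}$, the usual tests are valid for all but a vanishing fraction of the exponents $\gamma$. This holds even if an adversary builds the predictors from past losses. We determine the exact order of the worst-case exceptional set, and we give conditions under which it is empty.

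The reason is that a $t$-ratio loses normality only when the information matrix carries information about the score. Scores at well-separated thresholds are nearly independent. By contrast, the information matrices at all thresholds together have a short description, because they are log-convex in the threshold level. They can therefore be informative about only a few of the scores. Bounding dependence by description length is an idea from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Our conclusion resembles the fact that locally quadratic likelihoods are mixed normal at almost every *parameter value* (Le Cam and Yang, 2000), but it holds at every parameter value, including the null hypothesis. The result for linear processes is related to the asymptotic independence of sums and maxima (Chow and Teugels, 1978).

Section 2 describes the model. Section 3 gives the results on the MLE, Section 4 treats variable selection, and Section 5 concludes. All proofs are in the Appendix.

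## 2 Extreme value regression

The losses $l_1,\dots,l_T$ and the predictors $z_t$ are adapted to a filtration $(\mathcal F_t)$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable, and $E_{t-1}$ is expectation given $\mathcal F_{t-1}$. We write $|\cdot|$ for Euclidean and operator norms. All processes may depend on $T$.

Let $\Theta\subset\mathbb R^d$ be compact and convex. The model for an excess loss at time $t$ is
$$
f_t(y;\beta)=\frac1{\sigma_t(\beta)}\Big(1+k_t(\beta)\frac{y}{\sigma_t(\beta)}\Big)^{-1/k_t(\beta)-1},\qquad y>0,\quad\beta\in\Theta. \tag{1}
$$
The shape $k_t(\beta)\in(0,\bar k]$ and the scale $\sigma_t(\beta)>0$ are predictable, and $\eta_t=(\log k_t,\log\sigma_t)$ is three times continuously differentiable in $\beta$. With $x_t=(1,z_{t-1}')'$, the specification of Hambuckers et al. (2023) is
$$
\log\frac{k_t}{0.5-k_t}=\beta_1'x_t,\qquad \log\sigma_t=\beta_2'x_t+\beta_3\log\sigma_{t-1}. \tag{2}
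$$

### 2.1 Peaks over a range of thresholds

Thresholds are indexed by a *level* $s\in[0,L]$. Each level has a predictable threshold $u_t(s)$ and a predictable unit $m_t(s)>0$, both continuous in $s$. Put $y_t(s)=(l_t-u_t(s))/m_t(s)$.

**Assumption M.1.** There are $\beta^o\in\Theta$, constants $a>0$ and $\delta\in[0,1/2]$, and predictable $c_t>0$ and $\alpha_t\ge a$ with the following property. For every $s$, the conditional law of $y_t(s)$ given $\mathcal F_{t-1}$ has on $(0,\infty)$ the density
$$
\pi_t(s)\,f_t(y;\beta^o)\,\{1+r_{t,s}(y)\},\qquad \pi_t(s)=c_te^{-s\alpha_t},\qquad |r_{t,s}|\le\delta. \tag{3}
$$

**Remark.** Up to the error $\delta$, $\pi_t(s)$ is the conditional exceedance probability. In particular $\pi_t(s)\le2$. There are two leading cases.

(a) *Pareto-type tails.* Let $u_t>0$ be any predictable base threshold, such as a constant or a rolling quantile. Suppose that the conditional density of $l_t/u_t$ at $x\ge1$ is within a factor $1\pm\delta$ of $c_tk_t^{-1}x^{-1/k_t-1}$. Then (3) holds with $u_t(s)=e^su_t$, $m_t(s)=e^s$, $\alpha_t=1/k_t$ and $\sigma_t=k_tu_t$, provided that the model contains these shapes and scales.

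(b) *Conditional quantiles.* Suppose that (3) holds at a base threshold $u_t$ with unit one. Then it holds at $u_t(s)=u_t+\sigma_t(e^{sk_t}-1)/k_t$, with $m_t(s)=e^{sk_t}$ and $\alpha_t\equiv1$.

If $\log m_t(s)$ is a linear combination of the regressors of a log-linear scale equation, dividing by $m_t(s)$ only translates the scale coefficients.

## 3 Maximum likelihood estimation

### 3.1 The estimator

The MLE $\hat\beta(s)$ is any jointly measurable global maximizer over $\Theta$ of
$$
\mathcal L_s(\beta)=\sum_{t=1}^T\mathbb 1\{y_t(s)>0\}\log f_t(y_t(s);\beta).
$$
Standard errors come from the observed information $\hat J(s)=-\nabla^2\mathcal L_s(\hat\beta(s))$. Let $\mathcal I_t$ be the Fisher information of (1) at $\beta^o$, and define
$$
n(s)=\sum_t\pi_t(s),\qquad J(s)=\sum_t\pi_t(s)\mathcal I_t,\qquad h_t^2(\beta)=1-\int\sqrt{f_t(y;\beta)f_t(y;\beta^o)}\,dy .
$$
These are the effective sample size, the conditional information and the squared Hellinger distance. All three are random.

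**Assumption M.2.** There are nonrandom $B\ge e$, $A$ and $n_*$ such that $\Theta$ has diameter at most $B$ and contains the ball of radius $1/B$ around $\beta^o$. On an event $\Omega_0$:

- (i) the derivatives of $\eta_t$ of orders one to three are bounded by $B$ on $\Theta$, for all $t$;
- (ii) $\sum_t\pi_t(s)h_t^2(\beta)\ge n(s)|\beta-\beta^o|^2/B$ for all $\beta\in\Theta$ and all $s$;
- (iii) $n(L)\ge1$ and $\delta^2n(0)\le B$;
- (iv) $\sum_tc_t\alpha_t\le A\,n(0)$ and $|\log(n(0)/n_*)|\le B$.

**Remark.** These are inequalities for the realized path. They impose no model on the predictors, and nothing is required to converge. Parts (i) and (ii) bound the size and the collinearity of the design. Part (iii) says that the range starts no lower than the point where bias and variance roughly balance, and ends before the exceedances run out. The first condition in (iv) bounds an average tail exponent. The second holds with $n_*=1$ as soon as $B\ge\log(2T)$.

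The relevant growth condition will be $\log B=o(L)$. It can hold even when a varying shape makes the exceedances concentrate on a small part of the sample.

**Proposition 1.** *Let $L\to\infty$, and let $\beta^o$ be a fixed interior point of a fixed $\Theta$. Let $\eta_t(\beta)=\eta(\beta_1'x_t,\beta_2'x_t)$ up to an offset in the log scale, where $\eta$ is a fixed smooth injective map with nonsingular Jacobian. Suppose that $\max_t|x_t|=O_p(1)$, that*
$$
|\log\pi_t(s)-\log\pi_j(s)|\le L\{O_p(1)|x_t-x_j|+o_p(1)\}\quad\text{uniformly in }t,j,s,
$$
*and that for every $r>0$*
$$
\max_t\Big|\Big(T^{-1}\sum_{j:\,|x_j-x_t|\le r}x_jx_j'\Big)^{-1}\Big|=O_p(1). \tag{4}
$$
*Then, for some $B$ with $\log B=o(L)$, conditions M.2(i)–(ii) and $\max_t\pi_t(s)\le Bn(s)/T$ hold for all $s$ with probability tending to one. Condition (4) holds if $z_{\lfloor T\cdot\rfloor}$ converges weakly to a continuous process that, almost surely, stays in no hyperplane over any time interval.*

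The last statement covers standardized unit-root, local-to-unity and nonstationary fractional predictors with nondegenerate limits.

### 3.2 Distribution of the MLE

Let $J(s)=R(s)R(s)'$ be the Cholesky factorization, and define the studentized error
$$
W(s)=R(s)'\{\hat\beta(s)-\beta^o\}.
$$
A $t$-ratio is the projection of $W$ on a direction that depends on $J$. We therefore need $W$ to be both normal and independent of $J$. Equip the positive definite matrices with Thompson's metric
$$
\rho(J,Q)=\max_{v\ne0}\Big|\log\frac{v'Jv}{v'Qv}\Big|.
$$
Call $\varphi$ a *test function* if $|\varphi|\le1$ and $|\varphi(x,J)-\varphi(\tilde x,Q)|\le|x-\tilde x|+\rho(J,Q)$. With $G\sim N(0,I_d)$ independent of everything else, put
$$
D(s)=\sup_\varphi\big|E\big[\mathbb 1_{\Omega_0}\{\varphi(W(s),J(s))-\varphi(G,J(s))\}\big]\big|.
$$

**Theorem 1 (Few thresholds are exceptional).** *Under Assumptions M.1 and M.2, for every $\epsilon\in(0,1)$ the set $\{s\in[0,L]:D(s)>\epsilon\}$ is covered by intervals of total length at most*
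$$
C\sqrt{L\log B},
$$
*where $C$ depends only on $\epsilon,d,\bar k,a$ and $A$. If all the $\alpha_t$ equal one nonrandom constant, the bound improves to $C\log B$.*

*Proof.* See Appendix A.2.

The theorem holds for every $T$, and the bound does not otherwise depend on $T$. Both bounds have the right order.

**Theorem 2 (Sharpness).** *There are absolute constants $c,C,B_0>0$ such that the following holds whenever $B\ge B_0$ and $L\ge\log B$. There is a model with a single predictor bounded by one and $T\le e^{CL}$, which satisfies M.1 and M.2 with $d=2$, $\delta=0$, $\bar k=1/2$, $a=3$, $A=4$ and $P(\Omega_0)=1$, and in which*
$$
P\{|W(s)|>10\}\ge0.9
$$
*on a set of levels of length at least $c\sqrt{L\log B}$. There is also such a model with $\alpha_t\equiv4$, in which the length is at least $c\log B$.*

*Proof.* See Appendix A.3.

Thus, if $\log B$ is a fixed positive fraction of $L$, normality can fail on a positive fraction of the range.

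We now let $T\to\infty$ with $d,\bar k,a,A$ fixed. A sequence of levels $s=s_T$ is *admissible* if M.1 and M.2(i)–(ii) hold at $s$ with $B\to\infty$ and $P(\Omega_0)\to1$, and
$$
n(s)\ge B^{100},\qquad \delta^2n(s)\le B^{-100}\qquad\text{on }\Omega_0. \tag{5}
$$
These are the usual requirements of many exceedances and negligible bias. The exponent is not optimized. An admissible sequence is *regular* if $D(s)\to0$.

**Corollary 1 (Standard inference).**

*(a) Along a regular sequence, the $t$-ratio of any nonrandom contrast converges to $N(0,1)$, in the full model and in any linear submodel containing $\beta^o$. The Wald and likelihood ratio statistics for $q$ independent true linear restrictions converge to $\chi^2_q$.*

*(b) Suppose that M.1 and M.2 hold with $P(\Omega_0)\to1$ and $\log B=o(L)$. Then there are nonrandom sets $\mathcal S_T\subset[0,L]$ of length $(1-o(1))L$ such that every sequence $s_T\in\mathcal S_T$ is regular. In particular, the limits in (a) hold if $s$ is drawn uniformly from $[0,L]$, independently of the data.*

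*(c) Under the conditions of (b), the fraction of levels at which the nominal $1-p$ confidence interval for a contrast covers its true value converges in probability to $1-p$.*

*Proof.* See Appendix A.4.

**Remark.** The sequence of data generating processes in (b) is arbitrary. A randomly drawn level therefore gives the correct asymptotic size uniformly over the class. Part (c) concerns a single data set, in the spirit of the almost sure central limit theorem (Brosamler, 1988). Theorem 1 also remains true when $\Omega_0$ is replaced by any smaller event. Its conclusion thus holds conditionally on events of non-vanishing probability, for example on the event that a given range of thresholds satisfies M.2(iii).

### 3.3 Predictors with linear dynamics

The predictor in Theorem 2 responds strongly to losses of one particular rarity. When the predictors draw most of their variation from ordinary dates, there are no exceptional thresholds.

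**Assumption M.3.** The filtration is generated by independent shocks $e_1,\dots,e_T$, and $\Omega_0\in\mathcal F_T$. There are events $\mathcal E_t\in\sigma(e_t)$ of probability $\tau$ with $\{y_t(s)>0\}\subset\mathcal E_t$. The standardized predictors are
$$
z_t=\mu_t+\sum_{j\le t}\Psi_{t,j}\varepsilon_j,\qquad \sum_j|\Psi_{t,j}|^2\le B,
$$
where $\mu_t$ and $\Psi_{t,j}$ are nonrandom and $\varepsilon_j$ is a function of $e_j$. On $\Omega_0$, the quantities $\log\pi_t(s)$ and $\mathcal I_t$ agree with nonrandom $B$-Lipschitz functions of $z_{t-1}$, and $\max_t\pi_t(s)\le Bn(s)/T$. Finally,
$$
B^{11}\max_jE\big[|\varepsilon_j|^2\mathbb 1_{\mathcal E_j}\big]\to0. \tag{6}
$$

**Remark.** Typically $e_t=(U_t,\varepsilon_t)$, the loss is obtained by inversion from the uniform variable $U_t$, and $\mathcal E_t=\{U_t>1-\tau\}$. The dependence between $U_t$ and $\varepsilon_t$ is unrestricted. The filter $\Psi$ can produce stationary, unit-root, seasonal, fractional or cointegrated components. The recursion in (2) is itself linear, so $\log\sigma_t$ and its gradient at $\beta^o$ can be included in $z_{t-1}$.

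If the shocks have bounded moments of some order above two, (6) holds whenever $\log B=o(\log(1/\tau))$. If the other bounds hold for every sequence $B\to\infty$, it suffices that $\tau\to0$ and that the $|\varepsilon_j|^2$ are uniformly integrable.

**Theorem 3 (No exceptional thresholds).** *Every admissible sequence of levels that satisfies Assumption M.3 is regular.*

*Proof.* See Appendix A.4.

Only one level is involved, so the model needs to be correct only at the threshold in use. Under these conditions, size distortion from endogenous unit roots can persist only if the exceedance rate is held fixed. It vanishes in the high-threshold limit that justifies the GPD.

## 4 Adaptive $L_1$-regularized maximum likelihood estimation

Let $\mathcal P$ index the penalized coefficients, and let $N$ be the number of exceedances at level $s$. Following Zou (2006), let $\hat\beta^{al}$ be a global minimizer over $\Theta$ of
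$$
-\mathcal L_s(\beta)+N^{1/3}\sum_{j\in\mathcal P}\frac{|\beta_j|}{|\hat\beta_j(s)|}, \tag{7}
$$
with the convention $0/0=0$. Let $\mathcal Z=\{j\in\mathcal P:\beta^o_j=0\}$, and let $\bar\beta$ be the oracle MLE, computed under the restriction $\beta_{\mathcal Z}=0$.

**Theorem 4 (Oracle property with normal $t$-ratios).** *Along a regular sequence, suppose that $|\beta^o_j|\ge1/B$ for $j\in\mathcal P\setminus\mathcal Z$. Then*
$$
P\big\{\{j\in\mathcal P:\hat\beta^{al}_j=0\}=\mathcal Z\big\}\to1,\qquad R(s)'(\hat\beta^{al}-\bar\beta)\to0\ \text{ in probability},
$$
*and the $t$-ratios of $\hat\beta^{al}$, with the standard errors of the selected model, converge to $N(0,1)$.*

*Proof.* See Appendix A.5.

Hambuckers et al. (2023) give an oracle property for a two-step estimator with stationary and unit-root predictors and a non-normal limit. By Corollary 1(b), Theorem 4 applies at almost every threshold without any model for the predictors. It concerns the global minimizer and does not address the numerical difficulties that motivate their two steps.

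## 5 Conclusion

Unknown predictor dynamics can invalidate standard inference in extreme value regression only on a small set of thresholds. In the worst case this set has logarithmic length of order $\sqrt{L\log B}$. For the linear-process predictors of Section 3.3, it contains no admissible threshold.

The results have limits. They require a tail model that is correct up to the error $\delta$, with a fixed number of coefficients, and the constants are too large to guide finite-sample practice. The exceptional set depends on the unknown process. Our guarantee covers a randomly drawn level, but not a level chosen by optimizing a criterion on the same data.

## Appendix A. Proofs

Constants $C$ depend only on $d,\bar k,a,A$, unless a subscript shows further dependence. Assumption M.2 remains true when $B$ increases, so we take $B$ large whenever needed. We omit the level when it is fixed. Put
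$$
\psi_t(s)=\mathbb 1\{y_t(s)>0\}\nabla\log f_t(y_t(s);\beta^o),\qquad S(s)=\sum_t\{\psi_t(s)-E_{t-1}\psi_t(s)\}.
$$

Let $J=RR'$ and $Q=PP'$ be Cholesky factorizations. Then $P^{-1}R$ is the Cholesky factor of a matrix whose log-eigenvalues are bounded by $\rho(J,Q)$. Since the factorization is smooth,
$$
|P^{-1}R-I|+|R^{-1}P-I|\le C\rho(J,Q)\qquad\text{if }\rho(J,Q)\le1. \tag{8}
$$

### A.1 Gradient and Hessian of the log-likelihood

Let $g_t=k_t^{-1}\log(1+k_ty_t/\sigma_t)$, evaluated at $\beta^o$. Under $f_t(\cdot;\beta^o)$ it is standard exponential.

**Lemma 1.**

*(a) If the bound in M.2(i) holds at $t$, then for $y_t>0$ and $j=1,2,3$,*
$$
|\nabla^j\log f_t(y_t;\beta)|\le CB^j(1+g_t)e^{2B|\beta-\beta^o|}.
$$

*(b) At $\beta^o$, $\int(v'\nabla\log f_t)^4f_t\le C(v'\mathcal I_tv)^2$ for every $v$.*

*(c) If $Y_t$ is an adapted random vector with $E_{t-1}|Y_t|^2\le\kappa^2\pi_t$, then for $x\ge1$*
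$$
P\Big\{\Big|\sum_t(Y_t-E_{t-1}Y_t)\Big|>\kappa n^{3/5},\ n\ge x\Big\}\le Cx^{-1/5}.
$$

*Proof.* (a) Write $\log f=-\log\sigma-(1+k)g$ with $g=k^{-1}\log(1+ky/\sigma)$. Put $r=y/(\sigma+ky)\in[0,g]$ and $w=kr\in[0,1]$. With respect to $(\log k,\log\sigma)$,
$$
\nabla g=(r-g,\,-r),\qquad\nabla r=-r\,(w,\,1-w),\qquad\nabla w=w(1-w)\,(1,\,-1).
$$
So the derivatives of $\log f$ of orders one to three are at most $C(1+g)$, and $|\nabla\log g|\le2$. The chain rule gives the claim.

(b) We have $r=(1-e^{-kg})/k$, so $0\le(g-r)/k\le g^2/2$. The score for $(k,\log\sigma)$ is therefore at most $C(1+g)^2$. Its covariance is the usual GPD information
$$
\frac1{(1+k)(1+2k)}\begin{pmatrix}2&1\\1&1+k\end{pmatrix},
$$
which is uniformly positive definite for $0<k\le\bar k$. Finally, $v'\nabla\log f_t$ is a linear form in this score.

(c) On $\{2^jx\le n<2^{j+1}x\}$, the sum is unchanged if we keep only the dates with $\sum_{i\le t}\pi_i\le2^{j+1}x$. This restriction is predictable, so the restricted sum has second moment at most $\kappa^22^{j+1}x$. Apply Chebyshev's inequality and sum over $j\ge0$. ∎

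As $\theta\to0$, $h_t^2(\beta^o+\theta v)=\theta^2v'\mathcal I_tv/8+o(\theta^2)$. Hence M.2(i)–(ii) give
$$
(n/B)I\preceq J\preceq CB^2nI\qquad\text{on }\Omega_0. \tag{9}
$$

**Lemma 2.** *Suppose that M.1, M.2(i)–(ii) and (5) hold at $s$. On $\Omega_0$, outside an event of probability $C/B$, we have $n/4\le N\le4n$ and*
$$
|\nabla\mathcal L(\beta^o)|\le CBn^{3/5},\qquad|\hat\beta-\beta^o|\le CB^2n^{-2/5}, \tag{10}
$$
$$
\tfrac{n}{2B}I\preceq-\nabla^2\mathcal L(\beta)\preceq CB^2nI\quad\text{if }|\beta-\beta^o|\le B^{-5}, \tag{11}
$$
$$
\mathcal L(\beta)\le\mathcal L(\beta^o)-nB^{-11}\quad\text{if }|\beta-\beta^o|\ge B^{-5}, \tag{12}
$$
$$
|W-R^{-1}S|+\rho(\hat J,J)+\big|2\{\mathcal L(\hat\beta)-\mathcal L(\beta^o)\}-|W|^2\big|\le C/B. \tag{13}
$$

*Proof.* Apply Lemma 1(c), with $x=B^{100}$, to the summands of the score and Hessian at $\beta^o$, to $\mathbb 1\{y_t>0\}$, and to $\mathbb 1\{y_t>0\}g_t$. Before doing so, multiply each summand by the predictable indicator that M.2(i) holds at $t$. This changes nothing on $\Omega_0$.

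By (3), $|\nabla\mathcal L(\beta^o)-S|\le CB\delta n$, and the conditional means of the Hessian summands add up to $-J+O(B^2\delta n)$. Since $\delta n\le\sqrt n$, we obtain the bounds on $N$, the first bound in (10), and $\sum_t\mathbb 1\{y_t>0\}(1+g_t)\le Cn$. With Lemma 1(a) for the third derivatives, we also obtain
$$
|\nabla^2\mathcal L(\beta)+J|\le CB^3\big(n^{3/5}+n|\beta-\beta^o|\big)\qquad\text{if }|\beta-\beta^o|\le1/B. \tag{14}
$$
This and (9) imply (11).

For fixed $\beta$, (3) shows that the $t$-th factor of $\exp[\{\mathcal L(\beta)-\mathcal L(\beta^o)\}/2]$ has conditional mean at most $1-\pi_th_t^2(\beta)+2\delta\pi_t$. Hence
$$
E\exp\Big[\tfrac12\{\mathcal L(\beta)-\mathcal L(\beta^o)\}+\sum_t\pi_th_t^2(\beta)-2\delta n\Big]\le1.
$$
Take an $e^{-3B^2}$-net of $\{\beta\in\Theta:|\beta-\beta^o|\ge B^{-5}\}$ with at most $e^{CB^2}$ points. By Markov's inequality and M.2(ii), outside an event of probability $e^{CB^2-B^3}$ every net point satisfies
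$$
\mathcal L(\beta)-\mathcal L(\beta^o)\le2B^3+4\sqrt n-2nB^{-11}.
$$
On $\Theta$, the function $\mathcal L$ is Lipschitz with constant $CBe^{2B^2}n$. This proves (12).

By (11) and (12), $\hat\beta$ is the unique stationary point in the open ball of radius $B^{-5}$, and the second bound in (10) follows. On the segment from $\beta^o$ to $\hat\beta$, the right side of (14) is at most $CB^5n^{3/5}$. Taylor expansion and (9) now bound the three terms in (13) by
$$
C(B/n)^{1/2}\big(B^7n^{1/5}+B\delta n\big),\qquad CB^6n^{-2/5},\qquad CB^9n^{-1/5}.
$$
Each is at most $C/B$ by (5). ∎

### A.2 Proof of Theorem 1

Let $\Lambda=\sqrt{L\log B}$ in general, and $\Lambda=\log B$ when the $\alpha_t$ equal a nonrandom constant. The theorem is trivial if $L<\log B$, so assume $\log B\le\Lambda\le L$. We need three more lemmas. The first shows that scores at distant levels are nearly orthogonal.

**Lemma 3.** *Let $V(s,s')=\sum_t\mathrm{Cov}_{t-1}(\psi_t(s),\psi_t(s'))$. On $\Omega_0$,*
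$$
|R(s)^{-1}V(s,s)R(s)'^{-1}-I|\le C\delta,\qquad|R(s)^{-1}V(s,s')R(s')'^{-1}|\le Ce^{-a|s-s'|/4}.
$$

*Proof.* Fix vectors $v,w$ and levels $s<s'$. Put $X=v'\psi_t(s)$, $Y=w'\psi_t(s')$, $p_t=\pi_t(s)v'\mathcal I_tv$ and $q_t=\pi_t(s')w'\mathcal I_tw$. By (3),
$$
|E_{t-1}X^2-p_t|\le\delta p_t,\qquad|E_{t-1}X|\le\delta\sqrt{\pi_t(s)p_t}.
$$
This gives the first claim. Since $Y$ vanishes unless $y_t(s')>0$, Hölder's inequality and Lemma 1(b) give
$$
|E_{t-1}XY|\le(E_{t-1}X^4)^{1/4}\{2\pi_t(s')\}^{1/4}(E_{t-1}Y^2)^{1/2}\le C\Big(\frac{\pi_t(s')}{\pi_t(s)}\Big)^{1/4}\sqrt{p_tq_t}.
$$
The product of the conditional means obeys the same bound. Use $\alpha_t\ge a$, sum over $t$, and apply the Cauchy–Schwarz inequality. ∎

The second lemma shows that the information matrices have a short joint description.

**Lemma 4.** *Let $\theta\in(0,1)$, and let $s_1<\dots<s_K$ lie in $[\Lambda,L-\Lambda]$. There is a nonrandom family $\mathcal Q$ of at most $\exp(C_\theta\Lambda+\theta K)$ sequences $(Q_1,\dots,Q_K)$ of positive definite matrices such that, on $\Omega_0$, some member satisfies $\max_i\rho(J(s_i),Q_i)\le\theta$.*

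*Proof.* Work on $\Omega_0$. Put $f(s)=\log n(s)$ and, for unit vectors $v$, $f_v(s)=\log v'J(s)v$. These functions are convex, being logarithms of positive combinations of exponentials. By M.2(iv), $-A\le f'\le0$. By (9), $|f_v-f|\le C\log B$. For $s\in[\Lambda,L-\Lambda]$, convexity gives
$$
f_v'(s)\le\frac{f_v(s+\Lambda)-f_v(s)}\Lambda\le f'(s+\Lambda)+\frac{C\log B}\Lambda.
$$
Similarly $f_v'(s)\ge f'(s-\Lambda)-C\log B/\Lambda$. Therefore
$$
\int_\Lambda^{L-\Lambda}\sup_v|f_v'-f'|\,ds\le\int_\Lambda^{L-\Lambda}\{f'(s+\Lambda)-f'(s-\Lambda)\}\,ds+\frac{CL\log B}\Lambda\le2A\Lambda+\frac{CL\log B}\Lambda.
$$
In the general case, the path $\bar J(s)=J(s)/n(s)$ thus has $\rho$-length at most $C\Lambda$ on $[\Lambda,L-\Lambda]$. In the constant case it does not move. Join $I$ to $\bar J(s_1)$ by the path $\bar J(s_1)^r$, $0\le r\le1$, whose length is at most $C\log B$. Set $\vartheta=\theta/4$, and cut the combined path into a fixed number $p\le C_\theta\Lambda$ of arcs of length at most $\vartheta$.

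Fix a maximal $\vartheta$-separated set of positive definite matrices. Congruences act transitively by isometries and closed balls are compact. Hence any ball of radius $3\vartheta$ contains at most $C_\theta$ points of this set. Approximate the start of each arc, within $\vartheta$, by such a point. Successive points are within $3\vartheta$ of each other, so there are at most $C_\theta^p$ possible chains.

The arc containing $\bar J(s_i)$ is nondecreasing in $i$. The number of such assignments is at most
$$
\binom{K+p}{p}\le e^{\theta K}(1-e^{-\theta})^{-p}.
$$
A chain and an assignment determine every $\bar J(s_i)$ within $2\vartheta$.

It remains to describe $f$. By M.2(iv), $C_\theta B$ values approximate $f(0)$ within $\vartheta$. In the constant case $f-f(0)$ is nonrandom. Otherwise we use the theorem of Bronshtein (1976): the convex functions on $[0,1]$ that are bounded by one and 1-Lipschitz have a uniform $x$-net of size $\exp(Cx^{-1/2})$. After rescaling, $\exp(C_\theta\sqrt L)$ functions approximate $f-f(0)$ within $\vartheta$. Multiplying the counts proves the lemma. ∎

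The third lemma is Lindeberg's argument, combined with the classical device of completing the conditional variance (see, e.g., Bolthausen, 1982). Write $\|\Phi\|_3$ for the supremum norm of the third derivative.

**Lemma 5.** *Let $\xi_t$ be vector martingale differences for a filtration $(\mathcal G_t)$. Put*
$$
M=\sum_t\xi_t,\qquad V=\sum_tE[\xi_t\xi_t'\mid\mathcal G_{t-1}],\qquad\Gamma=\sum_tE[|\xi_t|^3\mid\mathcal G_{t-1}].
$$
*Let $G$ be an independent standard normal vector, and let $\zeta,\gamma>0$. There is a random vector $M^*$ such that $|M^*-M|\le\sqrt{2\zeta}\,|G|$ on $\{|V-I|\le\zeta,\ \Gamma\le\gamma\}$, and*
$$
|E\Phi(M^*)-E\Phi(\sqrt{1+\zeta}\,G)|\le\|\Phi\|_3\,\gamma
$$
*for every bounded smooth function $\Phi$, which may be $\mathcal G_0$-measurable.*

*Proof.* Let $M_t,V_t,\Gamma_t$ denote partial sums, and put $\Sigma=(1+\zeta)I$. Multiply $\xi_t$ by the predictable indicator of $\{V_t\preceq\Sigma,\ \Gamma_t\le\gamma\}$. This changes nothing on the stated event, and it makes both inequalities hold everywhere at time $T$. Define $M^*=M_T+(\Sigma-V_T)^{1/2}G$ and
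$$
\Phi_t(x)=E_G\,\Phi\big(x+(\Sigma-V_t)^{1/2}G\big).
$$
The function $\Phi_t$ is predictable, and $\Phi_{t-1}(x)=E_G\Phi_t(x+v_t^{1/2}G)$ with $v_t=V_t-V_{t-1}$. Conditionally, $\xi_t$ and $v_t^{1/2}G$ have the same first two moments, and
$$
E_G|v_t^{1/2}G|^3\le3(\operatorname{tr}v_t)^{3/2}\le3E[|\xi_t|^3\mid\mathcal G_{t-1}].
$$
Taylor's formula gives $|E\Phi_t(M_t)-E\Phi_{t-1}(M_{t-1})|\le\|\Phi\|_3E|\xi_t|^3$. Sum over $t$. ∎

*Proof of Theorem 1.* Put $\kappa=\epsilon/16$. We choose, in this order, a small $\theta$, a large spacing $q$, and large constants $C_2$ and $C_1$. They depend only on $\epsilon,d,\bar k,a,A$. We may assume that $B$ exceeds a constant of the same kind and that $P(\Omega_0)>0$.

*Step 1: reduction to scores.* Call a level *interior* if it lies in $[C_1\Lambda,L-C_1\Lambda]$. At such a level, M.2(iii) and $\alpha_t\ge a$ give, on $\Omega_0$,
$$
n(s)\ge e^{aC_1\Lambda},\qquad\delta^2n(s)\le Be^{-aC_1\Lambda}.
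$$
So (5) holds if $aC_1\ge101$, and then $\delta\le\theta$.

Suppose that there are $K=\lceil C_2\Lambda\rceil$ interior levels $s_1<\dots<s_K$, at least $q$ apart, with $D(s_i)>\epsilon$. We derive a contradiction. Write $J_i,R_i,S_i$ for the quantities at $s_i$.

For each $i$, take a test function $\varphi_i$ whose discrepancy exceeds $\epsilon$, changing its sign if necessary. Convolve it in $x$ with a Gaussian density of standard deviation $\epsilon/(16\sqrt d)$. This changes it by at most $\epsilon/16$ and bounds its first three derivatives by $C_\epsilon$. Put $\phi_i(x,J)=\varphi_i(x,J)-E\varphi_i(G,J)$. By (13),
$$
F=\sum_{i=1}^K\phi_i(R_i^{-1}S_i,J_i)\quad\text{satisfies}\quad E[\mathbb 1_{\Omega_0}F]>K\epsilon/2. \tag{15}
$$

*Step 2: a fixed description.* Take $Q\in\mathcal Q$ from Lemma 4, with Cholesky factors $P_i$. Let $\Omega_Q=\Omega_0\cap\{\max_i\rho(J_i,Q_i)\le\theta\}$. Since $Q$ is nonrandom, $M=(P_i^{-1}S_i)_{i\le K}\in\mathbb R^{Kd}$ is a sum of martingale differences.

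On $\Omega_Q$, Lemma 3 and (8) show that the diagonal blocks of $V$ are within $C\theta$ of the identity, and that block $(i,j)$ has norm at most $Ce^{-aq|i-j|/4}$. For $q$ large, $|V-I|\le\zeta:=C\theta$. By Lemma 1(a) and (9), also on $\Omega_Q$,
$$
\Gamma\le CK^{1/2}\sum_i\{B/n(s_i)\}^{3/2}B^3n(s_i)\le\gamma:=CK^{3/2}B^5e^{-aC_1\Lambda/2}.
$$
By (8), $F\le F_Q(M)$ on $\Omega_Q$, where $F_Q$ is the nonrandom function
$$
F_Q(x)=\sum_i\big\{\phi_i(x_i,Q_i)+C\theta\sqrt{1+|x_i|^2}\big\}.
$$

*Step 3: a large deviation bound.* Now let $G$ be standard normal in $\mathbb R^{Kd}$. Choose $\theta\le\kappa^2/32$ so small that $F_Q$ is $2\sqrt K$-Lipschitz, $4\sqrt{\zeta d}\le\kappa$, and $EF_Q(\sqrt{1+\zeta}\,G)\le\kappa K$. The last requirement can be met because this expectation is at most $C\theta K$. Gaussian concentration gives
$$
P\{F_Q(\sqrt{1+\zeta}\,G)>2\kappa K\}\le e^{-\kappa^2K/16}.
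$$

Take $M^*$ from Lemma 5. The event $\{|G|^2\le2Kd\}$ has probability at least $1/2$ and is independent of the data. On its intersection with $\Omega_Q$,
$$
|F_Q(M^*)-F_Q(M)|\le4K\sqrt{\zeta d}\le\kappa K.
$$
Let $\chi$ be a smooth step from zero at $2\kappa$ to one at $3\kappa$, and put $\Phi=\chi(F_Q/K)$. Then $\|\Phi\|_3\le C_\epsilon$, and Lemma 5 yields
$$
\tfrac12P(\Omega_Q\cap\{F>4\kappa K\})\le E\Phi(M^*)\le e^{-\kappa^2K/16}+C_\epsilon\gamma.
$$

*Step 4: summing over descriptions.* The events $\Omega_Q$ cover $\Omega_0$, so
$$
P(\Omega_0\cap\{F>4\kappa K\})\le2e^{C_\theta\Lambda+\theta K}\big(e^{-\kappa^2K/16}+C_\epsilon\gamma\big).
$$
Recall that $1\le\log B\le\Lambda$ and $C_2\Lambda\le K\le(C_2+1)\Lambda$. A large $C_2$ makes the first term at most $\epsilon/16$. A large $C_1$ then does the same for the second. Since $F\le2K$,
$$
E[\mathbb 1_{\Omega_0}F]\le4\kappa K+2K\epsilon/8=K\epsilon/2,
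$$
which contradicts (15).

A maximal $q$-separated set of interior levels with $D(s)>\epsilon$ therefore has fewer than $K$ points. Hence $\{s:D(s)>\epsilon\}$ is covered by intervals of total length $2qK+2C_1\Lambda\le C_\epsilon\Lambda$. ∎

### A.3 Proof of Theorem 2

The predictor converges through ever smaller corrections driven by past scores, as in the inconsistency example of Lai and Wei (1982). We aim the corrections at many levels at once. We then repeat the construction in blocks of dates that dominate different parts of $[0,L]$.

*The losses.* Let $H=\lfloor\frac12\log B\rfloor$ and $K=H/C_3$, where $C_3\ge2$ is a large constant. Take $B_0$ so large that $K\ge1$. Let $\nu=\max(1,\lfloor\sqrt{L/(8H)}\rfloor)$ for the first claim and $\nu=1$ for the second. Put $\ell=L/\nu$, so that $K\le\ell/4$.

The dates form consecutive blocks $b=0,\dots,\nu-1$. Each block consists of stages $j=0,\dots,H$ of $4^jT_0$ dates, where $T_0=2\lceil e^{C_4L}\rceil$ and $C_4$ is large. In block $b$, let
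$$
\alpha_t=4-b/\nu,\qquad c_t=e^{-b^2\ell^2/(2L)},\qquad l_t=(c_t/U_t)^{1/\alpha_t},
$$
with independent uniform $U_t$. Take $u_t(s)=m_t(s)=e^s$. The exceedance probability in block $b$ is
$$
\pi^{(b)}(s)=\exp\Big\{-4s+\frac{s^2-(s-b\ell)^2}{2L}\Big\}.
$$
Let $\mathcal S_b=[b\ell,b\ell+K]$. For $s\in\mathcal S_b$ and $b'\ne b$, the ratio $\pi^{(b')}(s)/\pi^{(b)}(s)$ is at most $e^{-(b'-b)^2\ell^2/(4L)}\le e^{-2H(b'-b)^2}$. Hence
$$
\sum_{b'\ne b}\pi^{(b')}(s)\le3\cdot4^{-H}\pi^{(b)}(s),\qquad s\in\mathcal S_b. \tag{16}
$$

*The model.* Let $k_t(\beta)=\sigma_t(\beta)=e^{\beta'x_t}/\alpha_t$, with $\Theta=[-0.1,0.1]^2$ and $\beta^o=0$. Then $\mathcal I_t=x_tx_t'$, $h_t^2(\beta)=1-\operatorname{sech}(\beta'x_t/2)$, and $\psi_t(s)=x_t\zeta_t(s)$, where
$$
\zeta_t(s)=\{\alpha_t(\log l_t-s)-1\}\,\mathbb 1\{l_t>e^s\}.
$$

*The predictor.* Fix a block $b$. Let $X_j(s)$ be the sum of $\zeta_t(s)$ over stage $j$, scaled to unit variance. By the memoryless property of the exponential law, $EX_j(s)X_j(s')=e^{-\alpha|s-s'|/2}$, where $\alpha\in(3,4]$ is the exponent of the block. Let $Y_j$ be $\int_{\mathcal S_b}X_j(s)\,ds$ scaled to unit variance, and put $\omega_j=\sin Y_j$.

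In stage 0 the predictor alternates between $1$ and $-1$. In stage $j\ge1$ it equals $\bar z_j$, where
$$
\bar z_1=0,\qquad\bar z_{j+1}=\bar z_j-2^{-j}\omega_j.
$$
It is predictable and bounded by one. The stages numbered 0 give $\sum_t\pi_t(s)x_tx_t'\succeq4^{-H-1}n(s)I$. Since $4^H\le B^{0.7}$, M.2(ii) holds for large $B$. The other conditions in M.1 and M.2 are immediate, and (5) holds at every level because $n(L)\ge T_0e^{-4L}$.

*The drift.* Let $s\in\mathcal S_b$. The integral defining $Y_j$ has variance between $0.3K$ and $2K$, and its covariance with $X_j(s)$ is at least $0.3$. So $EX_j(s)Y_j\ge1/(5\sqrt K)$.

The pair $(X_j(s),Y_j)$ is a sum of $m=4^jT_0$ independent copies of a centered pair $(X,Y)$, and
$$
mE(|X|^3+|Y|^3)\le\lambda:=CK^{3/2}(T_0e^{-5L})^{-1/2}.
$$
Taylor expansion gives
$$
E[X_j(s)e^{iY_j}]=mE[Xe^{iY}]\,(Ee^{iY})^{m-1}=ie^{-1/2}EX_j(s)Y_j+O(\lambda).
$$
For large $C_4$, it follows that $E[\omega_jX_j(s)]\ge1/(10\sqrt K)$.

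Put $v=(-\bar z_{H+1},1)'$ and $n_b=T_0\pi^{(b)}(s)$. In stage $j\ge1$ of block $b$, $v'x_t=\sum_{i=j}^H2^{-i}\omega_i$. These stages contribute at most $4Hn_b$ to $v'Jv$. Their contribution to $v'S/\sqrt{n_b}$ is
$$
\sum_{r\ge0}2^{-r}\sum_{j=1}^{H-r}\omega_{j+r}X_j(s).
$$
The pairs $(X_j,\omega_j)$ are independent across $j$. For $r=0$, the inner sum has mean at least $H/(10\sqrt K)$ and variance at most $H$. For $r\ge1$, its terms are centered and orthogonal, so its second moment is at most $H$.

By (16), the exceedance probabilities of all the other dates add up to at most $Cn_b$. Since $|v|\le\sqrt2$, these dates add at most $Cn_b$ to $v'Jv$, and they add to $v'S$ a term with second moment at most $Cn_b$. Therefore
$$
|R^{-1}S|\ge\frac{|v'S|}{\sqrt{v'Jv}}\ge c\sqrt{H/K}-|Z|=c\sqrt{C_3}-|Z|,\qquad EZ^2\le C,
$$
with absolute constants $c$ and $C$. For large $C_3$ and $B_0$, Chebyshev's inequality and (13) give $P\{|W(s)|>10\}\ge0.9$.

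The intervals $\mathcal S_b$ have total length $\nu K$. This is at least $c\sqrt{L\log B}$ in the first construction and $c\log B$ in the second. ∎

### A.4 Remaining proofs for the MLE

*Proof of Proposition 1.* The derivatives in M.2(i) are $O_p(1)$. The GPD is identifiable and has positive definite information. By compactness,
$$
h_t^2(\beta)\ge c\sum_{i=1}^2\{(\beta_i-\beta_i^o)'x_t\}^2
$$
uniformly in $t$ and $\beta$, with $1/c=O_p(1)$.

Let $t^*$ maximize $\pi_t(s)$, so that $T\pi_{t^*}(s)\ge n(s)$. Dates $j$ with $|x_j-x_{t^*}|\le r$ satisfy $\pi_j(s)\ge\pi_{t^*}(s)\exp[-L\{rO_p(1)+o_p(1)\}]$. Sum over these dates and use (4). The smallest $B$ for which the asserted inequalities hold satisfies $\log B/L\le rO_p(1)+o_p(1)$, where the $O_p(1)$ factor does not depend on $r$. As $r$ is arbitrary, this ratio tends to zero in probability. A nonrandom choice of $B$ follows.

For the last statement, split the sample into a fixed number of equal time intervals. If there are enough of them, $z$ oscillates by at most $r$ on each, with probability arbitrarily close to one. The Gram matrix of each interval converges weakly to an almost surely positive definite limit. ∎

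*Proof of Corollary 1.* (a) Let $U$ have orthonormal columns, and consider the submodel $\beta-\beta^o\in\operatorname{span}U$. It inherits the hypotheses of Lemma 2. Let $R_U$ be the Cholesky factor of $U'JU$. For a contrast $v$ with $U'v\ne0$, put
$$
O(J)=R'UR_U'^{-1},\qquad w(J)=\frac{R_U^{-1}U'v}{|R_U^{-1}U'v|}.
$$
The matrix $O$ has orthonormal columns. Since $\rho(U'JU,U'QU)\le\rho(J,Q)$, (8) shows that $O$ and $w$ are Lipschitz in $\rho$, uniformly in $U$ and $v$.

Because $D(s)\to0$, $W$ is tight. Apply (13) to both models. The $t$-ratio in the submodel equals $w'O'W+o_p(1)$. The Wald and likelihood ratio statistics equal $|W|^2-|O'W|^2+o_p(1)$. After a smooth cutoff in $|W|$, a bounded Lipschitz function of either expression is a constant multiple of a test function. We may therefore replace $W$ by $G$. Given $J$, the two expressions are then exactly standard normal and chi-squared.

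(b) Replace $B$ by $\max(B,L)$. Apply Theorem 1 with $\epsilon\to0$ so slowly that the exceptional set still has length $o(L)$. Also remove an interval of length $101\log B/a$ at each end of $[0,L]$, which ensures (5).

(c) Fix $x>0$, and let $\Omega_1\subset\Omega_0$ be the event that the fraction exceeds $1-p+x$. Apply Theorem 1 with $\Omega_1$ in place of $\Omega_0$. The arguments for (a) and (b) give
$$
E\big[\mathbb 1_{\Omega_1}\big(\mathbb 1\{\text{the interval at }s\text{ covers}\}-(1-p)\big)\big]\to0,
$$
uniformly outside a set of levels of length $o(L)$. Averaging over $s$ yields $xP(\Omega_1)\to0$. Deviations below $1-p$ are treated in the same way. ∎

*Proof of Theorem 3.* We redraw the extreme dates. Off $\mathcal E_t$, put $\tilde e_t=e_t$. On $\mathcal E_t$, let $\tilde e_t$ be an independent draw from the law of $e_t$ given $\mathcal E_t$. The new sequence has the same law as the old one. A tilde marks quantities computed from it, and we set $\tilde J=I$ off $\tilde\Omega_0$.

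The differences $\varepsilon_j-\tilde\varepsilon_j$ are independent and symmetric. Hence
$$
E|z_t-\tilde z_t|^2\le4B\max_jE[|\varepsilon_j|^2\mathbb 1_{\mathcal E_j}]=o(B^{-10})
$$
uniformly in $t$. On $\Omega_0\cap\tilde\Omega_0$, Assumption M.3 gives
$$
|n-\tilde n|+|J-\tilde J|\le CB^4\max(n,\tilde n)\,\frac1T\sum_t|z_{t-1}-\tilde z_{t-1}|=o_p\{\max(n,\tilde n)/B\}.
$$
By (9), $\rho(J,\tilde J)\to0$ in probability.

Let $\mathcal G_t=\sigma(\tilde e_1,\dots,\tilde e_T)\vee\mathcal F_t$ and $w_t=\mathbb 1_{\mathcal E_t}/\tau$. Both $\tilde J$ and $w_t$ are $\mathcal G_0$-measurable. If $Y$ is $\mathcal F_t$-measurable and vanishes off $\mathcal E_t$, then $E[Y\mid\mathcal G_{t-1}]=w_tE_{t-1}Y$. Thus
$$
\xi_t=\tilde R^{-1}(\psi_t-w_tE_{t-1}\psi_t)
$$
are martingale differences for $(\mathcal G_t)$.

Since $\pi_t\le2\tau$, we have $w_t\pi_t\le2$ and $E_{t-1}(w_t\pi_t)^2\le2\pi_t$. Also $E_{t-1}w_t=1$. Lemma 1(c), used as in Lemma 2, gives
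$$
\sum_tw_t\pi_t=n+O_p(n^{3/5}),\qquad\sum_tw_t\pi_t\mathcal I_t=J+O_p(B^2n^{3/5}).
$$
In the notation of Lemma 5, the moment bounds in Lemmas 1 and 3 now yield
$$
V=I+o_p(1),\qquad\Gamma=O_p(B^5n^{-1/2}),\qquad M-\tilde R^{-1}S=O_p(B^2\delta\sqrt n).
$$
The last two quantities tend to zero in probability by (5).

Apply Lemma 5 with $\zeta,\gamma\to0$ slowly, taking for $\Phi$ a Gaussian smoothing of $\varphi(\cdot,\tilde J)$. Letting the smoothing vanish afterwards gives
$$
\sup_\varphi|E\varphi(M,\tilde J)-E\varphi(G,\tilde J)|\to0.
$$
In particular $M$ is tight. By (8) and (13), $W=M+o_p(1)$. Together with $\rho(J,\tilde J)=o_p(1)$, this proves $D(s)\to0$. ∎

### A.5 Proof of Theorem 4

Work on the event where Lemma 2 holds for both the full and the oracle model. Put $\lambda_j=N^{1/3}/|\hat\beta_j|$. By (10),
$$
\lambda_j\ge\frac{n^{11/15}}{CB^2}\quad(j\in\mathcal Z),\qquad\lambda_j\le CBn^{1/3}\quad(j\in\mathcal P\setminus\mathcal Z).
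$$
By (10) and (11), $|\nabla\mathcal L|\le CB^4n^{3/5}$ within distance $CB^2n^{-2/5}$ of $\beta^o$. By (5), this bound is eventually smaller than every $\lambda_j$ with $j\in\mathcal Z$.

Comparing (7) at $\hat\beta^{al}$ and at $\hat\beta$ gives $\mathcal L(\hat\beta^{al})\ge\mathcal L(\beta^o)-dN^{1/3}$. By (12), $\hat\beta^{al}$ lies in the ball on which (11) holds.

Put $\Delta=\hat\beta^{al}-\bar\beta$. The gradient $\nabla\mathcal L(\bar\beta)$ vanishes outside $\mathcal Z$. Comparing (7) at $\hat\beta^{al}$ and at $\bar\beta$ therefore gives
$$
\frac n{4B}|\Delta|^2\le\sum_{j\in\mathcal Z}\big\{|\nabla_j\mathcal L(\bar\beta)|-\lambda_j\big\}|\Delta_j|+CBn^{1/3}|\Delta|\le CBn^{1/3}|\Delta|.
$$
Hence $|\Delta|\le CB^2n^{-2/3}$, and $|R'\Delta|\le CB^3n^{-1/6}\to0$.

The gradient bound now applies at $\hat\beta^{al}$, so the first-order conditions force $\hat\beta^{al}_j=0$ for $j\in\mathcal Z$. The other penalized coordinates are nonzero, because $|\hat\beta^{al}-\beta^o|<1/B$. Finally, $R'\Delta\to0$ implies that the $t$-ratios of $\hat\beta^{al}$ and $\bar\beta$ differ by $o_p(1)$. Corollary 1(a) completes the proof. ∎
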